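# Admissibility of the Empirical Estimator of Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

Kernel estimators of spectral risk measures (SRMs) often have smaller mean squared error than the empirical estimator in simulations. We ask whether any estimator can have this advantage for every loss distribution. For expected shortfall and for the exponential, proportional odds and proportional hazards SRMs, the answer is no at every sample size. An estimator that is never worse than the empirical one on smooth compactly supported densities equals it almost everywhere. The answer is reversed if the risk spectrum has a jump inside its support and is Lipschitz above the jump. For all large samples we then construct an $L$-statistic with strictly smaller mean squared error at every nondegenerate distribution of finite variance. Together these results classify finite mixtures of the standard bounded SRMs. In particular, the empirical estimator of one expected shortfall is always admissible, while that of a mixture of two is inadmissible for all large samples.

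## 1. Introduction

Spectral risk measures (Acerbi [2002]) are coherent risk measures that average the quantiles of a loss with weights expressing risk aversion.

**Definition 1** A risk spectrum is a nonnegative, nondecreasing function $\phi$ on $(0,1)$ with integral one. The SRM of a loss distribution $F$ is
$$M_\phi(F)=\int_0^1\phi(u)F^{-1}(u)\,du .$$

Expected shortfall $ES_p$ corresponds to $\phi=(1-p)^{-1}1_{(p,1)}$, and $ES_0$ is the mean.

Let $X_1,\dots,X_n$ be i.i.d. from $F$, with order statistics $Z_1\ge\dots\ge Z_n$. Put
$$g(t)=\int_{1-t}^1\phi(u)\,du,\qquad \gamma_y=g(y/n),\qquad c_i=\gamma_i-\gamma_{i-1}.$$
The function $g$ is concave. The empirical, or historical simulation, estimator is
$$\widehat M_\phi=\sum_{i=1}^n c_iZ_i .$$

**Definition 2** Let $R(\delta,F)=E_F(\delta-M_\phi(F))^2$. An estimator $\delta_0$ is admissible in a class of distributions if no $\delta$ satisfies $R(\delta,F)\le R(\delta_0,F)$ throughout the class with strict inequality somewhere.

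Biswas and Sen [2019] proposed a kernel estimator of $M_\phi$ and found that it beats $\widehat M_\phi$ in all four of their simulation models. A user does not know $F$, so it matters whether such an improvement can be guaranteed. This is the question of the admissibility of $\widehat M_\phi$.

Earlier comparisons are asymptotic or use other criteria. Reiss [1981] and Falk [1984] showed that smoothing gives second order gains for distribution functions and quantiles. Chen [2008] found no comparable gain for a kernel estimator of ES. Bartl and Eckstein [2024] constructed an ES estimator with better deviation bounds under heavy tails. Aichele et al. [2025] characterized coherent risk estimators and compared weighting schemes numerically.

On the decision theoretic side, Johnson [1971] and Brown [1981] described admissible rules on finite sample spaces by the stepwise Bayes method. Cohen and Kuo [1985] proved admissibility of the empirical distribution function under integrated quadratic losses. Brown [1988] studied related problems, including the median. The closest work is Meeden, Ghosh and Vardeman [1985], who obtained admissible nonparametric estimators of many functionals, including the sample mean. Their estimators are posterior means, which for nonlinear functionals generally differ from the plug-in value. To our knowledge, the admissibility of $\widehat M_\phi$ has not been decided before for a nonconstant spectrum and general $n$.

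We borrow from the stepwise Bayes method the passage to faces of a simplex. In place of a prior we use a maximum principle for a Lévy generator determined by $\phi$. The link between admissibility and Markov generators goes back to Brown [1971]. Our inadmissibility results come from smoothing the weights $c_i$.

Section 2 defines the improved estimator. Sections 3 and 4 state the admissibility and inadmissibility theorems. Section 5 applies them to common spectra, and Section 6 concludes. Proofs are in the Appendix.

## 2. Proposed Estimator

The construction uses the following condition, which is not needed in Section 3.

*Assumption (A):* For some $\alpha\in(0,1)$, $\phi$ is Lipschitz on $(1-\alpha,1)$ and has a positive left limit at $1-\alpha$.

Write $2C_0$ for the Lipschitz constant. Fix $\alpha'\in(\alpha,1)$ with $\phi_0=\phi(1-\alpha')>0$, and an integer $K$ with $\phi_0K(1-\alpha)\ge C_0+1$. Let
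$$\nabla f_y=f_{y+1}-f_y,\qquad \nabla^*f_y=f_{y-1}-f_y,\qquad D_y=Z_y-Z_{y+1}.$$
Fix $\alpha_1\in(0,\alpha)$ and an integer $M\ge1$, and put $L_0=150M+3000$. We call $n$ *rough* if
$$|\nabla^{L_0}\gamma_k|\ge n^{-M}\quad\text{for some integer }k\in[n\alpha_1,n\alpha].\tag{1}$$

Let $n$ be large and rough, fix such a $k$, and put $\Lambda=n^{1/30}$. For $0\le j\le L_0$ define
$$W_j=\{y:|y-k|\le4^{L_0-j}\Lambda^5\},\qquad a_j^2=\sum_{y\in W_j}(\nabla^j\gamma_y)^2 .$$
Let $L+1$ be an index maximizing $\Lambda^ja_j$, and let $r$ be the radius of $W_{L+1}$. Take a fixed smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-3/2,3/2]$ and vanishes outside $(-2,2)$. With $\chi_y=\chi((y-k)/r)$, set
$$w=\nabla^{*L}(\chi_y^2\,\nabla^L\gamma_y),\qquad H=-\sum_yw_yD_y .$$
Adding a small positive multiple of $H$ to $\widehat M_\phi$ smooths the weights near $k$ with a discrete kernel of order $2L$.

A second correction shrinks toward $Z_k$. With $\ell_y=\binom yK/\binom nK$, let
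$$G_1=\sum_{y<k}\ell_yD_y,\qquad G_2=\sum_{y\ge k}(1-\gamma_y)D_y,\qquad G=Z_k-\widehat M_\phi-nG_1+n^{17}G_2 .$$
The estimator is
$$M^*_\phi=\widehat M_\phi+\eta n^{-7}(H+\eta G),\qquad \eta=n^{-2M-37}.\tag{2}$$
Its weights do not depend on $F$. The exponents have not been optimized.

## 3. Admissibility

**Definition 3** A spectrum is of *Laplace type* with threshold $p\in[0,1)$ if it vanishes on $(0,p)$, is positive and differentiable on $(p,1)$, and
$$\phi'(u)=\int_{\mathbb R}e^{uv}\,\nu(dv),\qquad p<u<1,$$
for a nonnegative measure $\nu$, possibly zero. It is *regular* if the integral converges on a neighbourhood of $[p,1]$.

A jump at $p$ is allowed.

**THEOREM 3.1** *Let $\phi$ be of Laplace type, $n\ge1$, and $A\subset\mathbb R$ finite. If $R(\delta,F)\le R(\widehat M_\phi,F)$ for all $F$ supported on $A$, then $\delta=\widehat M_\phi$ on $A^n$.*

**Proof:** See Appendix C.

Thus $\widehat M_\phi$ is admissible in every class containing the finitely supported distributions. Kernel methods are designed for smooth distributions, but restricting to those does not help.

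**THEOREM 3.2** *Let $\phi$ be of Laplace type, $n\ge1$, and $I$ an open interval, bounded or not. Let $\delta$ be Borel measurable. If $R(\delta,F)\le R(\widehat M_\phi,F)$ for all $F$ with a density in $C_c^\infty(I)$, then $\delta=\widehat M_\phi$ Lebesgue almost everywhere on $I^n$.*

**Proof:** See Appendix C.

*Remark* 1 The theorem covers every kernel, data transformation and data driven bandwidth. An estimator that beats $\widehat M_\phi$ under one absolutely continuous model, even a dependent one, is strictly worse for i.i.d. data from some smooth compactly supported density.

A different argument covers two further classes when the support is unrestricted.

**THEOREM 3.3** *Suppose that $\phi\notin L^2(0,1)$, or that $\phi(u)=\kappa u^{\kappa-1}$ with $\kappa>1$. Let $n\ge 1$. If $R(\delta,F)\le R(\widehat M_\phi,F)$ for all finitely supported $F$, then $\delta=\widehat M_\phi$.*

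**Proof:** See Appendix C.

## 4. Inadmissibility

**THEOREM 4.1** *Let Assumption (A) hold and fix $\alpha_1$ and $M$. For every sufficiently large rough $n$, the estimator (2) has nonnegative weights summing to one. With $B=4M+91$, it satisfies*
$$R(M_\phi^*,F)\le(1-n^{-B})\,R(\widehat M_\phi,F)\quad\text{for every }F\text{ with finite variance}.\tag{3}$$

**Proof:** See Appendix C.

The required sample size does not depend on $F$, and the improvement is strict whenever $F$ is nondegenerate.

We say that $\phi$ has a *singularity of finite order* at $u_0$ if
$$\phi(u)=P(u)+\kappa(u-u_0)^j1\{u>u_0\}+o(|u-u_0|^j),\qquad u\to u_0,$$
for a polynomial $P$, an integer $j\ge0$ and $\kappa\ne0$. A jump is the case $j=0$.

**THEOREM 4.2** *Let Assumption (A) hold.*

*(i) If $\phi$ has a singularity of finite order at $1-\alpha$, then for suitable $\alpha_1$ and $M$, (3) holds for all large $n$.*

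*(ii) If $\phi$ is not $C^\infty$ on $(1-\alpha,1)$, then for suitable $\alpha_1$ and $M$, (3) holds for infinitely many $n$.*

**Proof:** See Appendix C.

**COROLLARY 4.3** *Let $\phi$ be a finite mixture, with positive weights, of regular Laplace type spectra. Consider the class of distributions with finite variance. If the thresholds are all equal, $\widehat M_\phi$ is admissible for every $n$. Otherwise it is inadmissible for all large $n$.*

**Proof:** See Appendix C.

*Remark* 2 Theorem 3.3 shows that Theorem 4.2 needs some restriction on $\phi$ near 1. Expected shortfall shows that the positive left limit in Assumption (A) cannot be dropped.

## 5. Examples

For $s>0$ and $u<a$ we have $(a-u)^{-s}=\Gamma(s)^{-1}\int_0^\infty e^{uv}e^{-av}v^{s-1}dv$. Hence the first five spectra below are of Laplace type, and the first four are regular. In the table, $0<p,\vartheta,\lambda<1$ and $\beta>0$.

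| Risk measure | Spectrum | Empirical estimator |
|---|---|---|
| Expected shortfall | $(1-p)^{-1}1_{(p,1)}$ | admissible for all $n$ |
| Coherent Gini shortfall | affine on $(p,1)$, zero below | admissible for all $n$ |
| Exponential | $\beta e^{-\beta(1-u)}/(1-e^{-\beta})$ | admissible for all $n$ |
| Proportional odds | $\vartheta/(1-(1-\vartheta)u)^2$ | admissible for all $n$ |
| Proportional hazards | $\vartheta(1-u)^{\vartheta-1}$ | admissible for all $n$ |
| Power | $\kappa u^{\kappa-1}$, $\kappa>1$ | admissible for all $n$ |
| $\lambda ES_{p'}+(1-\lambda)ES_p$, $0\le p'<p$ | two steps | inadmissible for all large $n$ |
| Mixture of exponential and $ES_p$ | jump at $p$ | inadmissible for all large $n$ |

In particular, a finite mixture of expected shortfalls has an admissible empirical estimator for infinitely many $n$ if and only if it is a single expected shortfall.

## 6. Conclusion

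Whether the empirical estimator can be uniformly improved depends on the risk spectrum. For the three SRMs simulated by Biswas and Sen [2019], every gain is accompanied by a loss at some other smooth distribution. This leaves room for gains under fixed bounds on the derivatives of the density. For mixtures with different thresholds, a uniform gain exists.

The gain guaranteed by (3) is very small and the required sample size is very large, so (2) is a theoretical construction. We have not classified all smooth spectra. In particular, the Gaussian distortion remains undecided.

## Appendix A: Some Definitions and Standard Facts

Write $T=\widehat M_\phi$ and $\theta=M_\phi(F)$. Let $\|\cdot\|$ be the $L^2(P)$ norm, and put $\langle h\rangle=E[h(T-\theta)]$. Then
$$R(T+h,F)-R(T,F)=2\langle h\rangle+\|h\|^2.\tag{A1}$$

Represent $X_i=F^{-1}(1-U_i)$ with independent uniform $U_i$, and let $N_t=\#\{i:U_i<t\}$. Let $Q$ be the image of Lebesgue measure on $\{0<F<1\}$ under $x\mapsto1-F(x)$. Almost surely,
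$$D_y=\int1\{N_t=y\}\,dQ(t),\qquad T-\theta=\int(\gamma_{N_t}-g(t))\,dQ(t).$$
Likewise $Z_i-EZ_i=\int[1\{N_t\ge i\}-P(N_t\ge i)]\,dQ(t)$. Conditioning on one $U_i$ gives
$$\operatorname{Cov}(f(N_s),N_t)=(s\wedge t-st)\,\frac{d}{ds}Ef(N_s).\tag{A2}$$

We use three standard facts.

(F1) Square integrable nondecreasing functions of independent variables have nonnegative covariance (Esary, Proschan and Walkup [1967]).

(F2) $\operatorname{Var}Z_k\le k\,ED_k^2$ for $k<n$. This follows from the Efron–Stein inequality, since deleting one of the top $k$ observations replaces $Z_k$ by $Z_{k+1}$ and other deletions leave it unchanged (see Boucheron and Thomas [2012], Proposition 2.3).

(F3) A binomial mass function $P$ with variance $V$ satisfies $\sum_y|\nabla^LP(y)|\le C_LV^{-L/2}$. For $L=1$ this follows from unimodality and $\max P\le CV^{-1/2}$. For general $L$, split the trials into $L$ nearly equal groups.

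## Appendix B: Risk Bounds for $G$ and $H$

We work in the setting of Section 2, with $F$ of finite variance. Positive constants $c,C$, and the meaning of "large $n$", depend only on $\phi$ and the fixed choices of Section 2. They never depend on $F$ or $k$. We have $c_i\le C/n$ for all $i$, and $c_i\ge\phi_0/n$ for $i\le n\alpha'$.

Put $t_0=k/n$ and $q=F^{-1}(1-t_0)$, so that
$$(Z_i-q)_+=\int_{t\le t_0}1\{N_t\ge i\}\,dQ,\qquad (q-Z_i)_+=\int_{t>t_0}1\{N_t<i\}\,dQ .$$
Let $\sigma,\sigma_i,\tau$ be the standard deviations of $T$, $Z_i$ and $\sum_{i\ge k}c_iZ_i$. By (F1), $c_i\sigma_i\le\sigma$ for all $i$, and $c_i\sigma_i\le\tau\le\sigma$ for $i\ge k$. Define also
$$d=\|D_k\|,\qquad \zeta=\|Z_k-q\|,\qquad \mu=E(X_1-q)_+=\int_{t\le t_0}t\,dQ,$$
$$b=\theta-ET,\qquad J=\int E|\gamma_{N_t}-g(t)|\,dQ .$$

**LEMMA B.1** *For large $n$:*

*(i) $\|D_y\|\le Cn^{3/2}\sigma$ for $1\le y\le n\alpha'-1$, and $\|G_2\|\le n^3\tau$.*

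*(ii) $\zeta\le Cn\tau$, $\zeta^2\le4nd^2$, and $\mu\le\|(Z_1-q)_+\|\le n^3\sigma$.*

*(iii) $0\le b\le C_0\mu/n+2n^3\tau$, and $b\le J\le n^4\sigma$.*

**Proof.** (i) Let $B_i(t)=P(N_t\ge i)$. The variable $\int_0^1N_s\,ds=n-\sum U_j$ has variance $n/12$. By (A2), its covariance with $Z_i$ is $\frac12\int t(1-t)B_i'\,dQ$. Hence $\int t(1-t)B_i'\,dQ\le\sqrt n\,\sigma_i$. Moreover,
$$t(1-t)B_i'(t)=i(1-t)P(N_t=i)=(n-i+1)\,t\,P(N_t=i-1).$$
So $P(N_t=y)\le t(1-t)(B_y'+B_{y+1}')$, and therefore
$$\|D_y\|\le ED_y+\sigma_y+\sigma_{y+1}\le2\sqrt n(\sigma_y+\sigma_{y+1}).$$
This gives the first claim. For the second, use $1-\gamma_y\le nc_{y+1}\le nc_y$ and sum over $y\ge k$.

(ii) By the central limit theorem for $\mathrm{Bin}(n,t_0)$, both $P(Z_k\ge q)$ and $P(Z_k\le q)$ are at least $1/3$. Thus $(EZ_k-q)^2\le3\sigma_k^2$ and $\zeta\le2\sigma_k$. The first two claims follow from $c_k\sigma_k\le\tau$ and (F2). The last follows from $(Z_1-q)_+\le|Z_k-q|+\sum_{y<k}D_y$.

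(iii) Jensen's inequality gives $E\gamma_{N_t}\le g(t)$, so $0\le b\le J$. Continue $g$ linearly beyond $t_0$, using its left derivative there. The resulting function has a $2C_0$-Lipschitz derivative. Comparing with it gives, for $t\le t_0$,
$$g(t)-E\gamma_{N_t}\le C_0t/n+CP(N_t\ge k).$$
In this range also $E|\gamma_{N_t}-g(t)|\le 2g(t)\le Ct$.

For $t>t_0$, these two quantities are at most $E(1-\gamma_{N_t})$ and $2E(1-\gamma_{N_t})$ respectively. Finally,
$$\int_{t>t_0}E(1-\gamma_{N_t})\,dQ\le EG_2+\zeta .$$
Integrate and apply (i) and (ii). ∎

The next lemma shows that $G$ is an improving direction, apart from a loss controlled by the single spacing $D_k$.

**LEMMA B.2** *For large $n$, $\langle G\rangle\le-\sigma^2/8+8n^{35}d^2$ and $\|G\|\le n^{21}\sigma$.*

**Proof.** We use $\langle h\rangle=\operatorname{Cov}(h,T)-bEh$ throughout. Let
$$\bar Y=\frac1n\sum_i(X_i-q)_+,\qquad V=\sum_i(\ell_i-\ell_{i-1})(Z_i-q)_+=\int_{s\le t_0}\ell_{N_s}\,dQ .$$
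Then $\|V\|\le n^3\sigma$. Since $G_1=\sum_i(\ell_i-\ell_{i-1})(Z_i-Z_k)_+$, we have $|G_1-V|\le|Z_k-q|$. Also $E\ell_{N_s}=s^K$, so (A2) gives
$$\operatorname{Cov}(V,\bar Y)=\frac Kn\iint_{s,t\le t_0}s^{K-1}(s\wedge t-st)\,dQ\,dQ\ge\frac{K(1-\alpha)}n\,\mu EV .$$

The variable $Y'=n^{-1}\sum_{i\le k}(Z_i-q)_+$ satisfies $\|\bar Y-Y'\|\le\zeta$, and $T-\phi_0Y'$ is nondecreasing in each observation. By (F1),
$$\operatorname{Cov}(V,T)\ge\phi_0\operatorname{Cov}(V,\bar Y)-\phi_0\zeta\|V\|,\qquad \operatorname{Var}\bar Y\le C(\sigma^2+\zeta^2).$$
Lemma B.1 and the choice of $K$ now give
$$\langle-G_1\rangle\le-\operatorname{Cov}(V,T)+\zeta\sigma+b(EV+\zeta)\le-\mu EV/n+n^7\tau\sigma .\tag{B1}$$

Next, $E(T-Z_k)\le C\mu+\zeta$. Hence
$$\langle Z_k-T\rangle\le\zeta\sigma-\sigma^2+b(C\mu+\zeta)\le-\sigma^2+C\mu^2/n+Cn^6\tau\sigma .$$
For $0<s_0\le1/2$, split the integral defining $\mu$ into $\mu_1$, over $t\le s_0$, and $\mu_2$, over $t>s_0$. For $s,t\le s_0$ we have $st\le2s_0(s\wedge t-st)$, so $\mu_1^2\le2s_0n\operatorname{Var}\bar Y$. Also $\mu_2\le s_0^{1-K}EV$. Use $\mu^2\le\mu_1^2+2\mu\mu_2$ and take $s_0$ to be a small constant. For large $n$ we obtain
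$$\langle Z_k-T\rangle\le-\sigma^2/2+\mu EV+n^7\tau\sigma .\tag{B2}$$

Finally, $G_2=\sum_{i\ge k}c_i(Z_k-Z_i)\ge0$ and $b\ge 0$, so (F1) gives $\langle G_2\rangle\le\zeta\sigma-\tau^2$. Combining this with (B1) and (B2),
$$\langle G\rangle\le-\frac{\sigma^2}2+2n^8\tau\sigma+n^{17}(\zeta\sigma-\tau^2)\le-\frac{\sigma^2}8+2n^{34}\zeta^2 .$$
Now use $\zeta^2\le4nd^2$. The norm bound follows from Lemma B.1 and $|Z_k-T|\le Z_1-Z_k+G_2$. ∎

The smoothing term compensates for this loss.

**LEMMA B.3** *For large rough $n$, $\langle H\rangle\le-n^{-2M-1}d^2+n^{-2M-38}\sigma^2$ and $\|H\|\le n^2\sigma$.*

**Proof.** Put $a=a_{L+1}$. All $a_j$ are at most $\Lambda^3$ for large $n$, and $a_{L_0}\ge n^{-M}$ by (1). The maximality of $\Lambda^{L+1}a$ therefore gives
$$a\ge n^{-M},\qquad L\ge L_0-30M-4\ge60(2M+49),\qquad a_j\le\Lambda^{L+1-j}a.\tag{B3}$$
The sequence $w$ is bounded and supported on $|y-k|\le C\Lambda^5$. Lemma B.1(i) then gives the norm bound.

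Call a quantity *negligible* if it is $O(n^{-2M-39}\sigma^2)$. We have
$$-\langle H\rangle=\iint\Psi(s,t)\,dQ(s)\,dQ(t),\qquad \Psi(s,t)=E[w_{N_s}(\gamma_{N_t}-g(t))].$$
Let $I=\{s:|s-t_0|\le n^{-1/3}\}$, and let $I'$ be the concentric interval of twice the length. On $I'$ we have $P(1\le N_t\le n\alpha'-1)\ge1/2$. Hence $Q(I')\le n^3\sigma$ by Lemma B.1(i).

*Step 1: the region $s\notin I$ is negligible.* For $s\le t$,
$$P(N_s=N_t=y)=\binom ny s^y(1-t)^{n-y}.\tag{B4}$$
Suppose that $s$ and $t$ both lie to the right of $I$. As long as $|y-k|\le\frac23n^{2/3}$, increasing $y$ by one multiplies (B4) by at least $1+cn^{-1/3}$. If both lie to the left of $I$, the same holds on decreasing $y$.

Move $y$ by $\lfloor n^{2/3}/2\rfloor$ steps, integrate over each side of $I$ separately, and apply Lemma B.1(i). For $|y-k|\le C\Lambda^5$ this gives
$$\Big\|\int_{I^c}1\{N_s=y\}\,dQ\Big\|\le n^2e^{-cn^{1/3}}\sigma.\tag{B5}$$
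Since $\|T-\theta\|\le2n^4\sigma$, the claim follows by Cauchy–Schwarz.

*Step 2: the region $s\in I$, $n|t-s|>\Lambda$ is negligible.* Condition on $N_t=j$. If $t>s$, then $N_s\sim\mathrm{Bin}(j,s/t)$. If $t<s$, then $N_s-j\sim\mathrm{Bin}(n-j,(s-t)/(1-t))$. In both cases, either $N_s$ cannot reach the support of $w$, or its conditional variance is at least $cn|t-s|$.

Since $w$ is an $L$th difference of a bounded sequence, summation by parts and (F3) give $|E(w_{N_s}\mid N_t)|\le C\Lambda^{-L/2}$. The region contributes at most $C\Lambda^{-L/2}Q(I)J$, which is negligible by (B3).

*Step 3: an expansion near the diagonal.* Let $s\in I$ and $\lambda=n(t-s)$, with $|\lambda|\le\Lambda$. Put $\omega(s)=P(N_s=k)$ and
$$u_y=\nabla^L\gamma_y,\qquad v_y=\chi_yu_y,\qquad \rho(l)=\sum_yv_yv_{y+l},\qquad f(\lambda)=e^{-|\lambda|}\sum_{l\ge0}\frac{|\lambda|^l}{l!}\rho(l).$$
The function $\rho$ is even, and $|\rho|\le a_L^2\le\Lambda^2a^2$. We claim that, uniformly,
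$$\Psi(s,t)=\sqrt{\omega(s)\omega(t)}\,\{f(\lambda)+O(\Lambda^{-2}a^2)\}.\tag{B6}$$

Let $P(y,l)=P(N_s=y,\,N_t=y\pm l)$, with the sign of $t-s$. Extend this trinomial probability to real $y$ by the gamma function. For $l\le\Lambda^2$ and $|y-k|\le C\Lambda^5$, the first derivative of its logarithm in $y$ is $O(\Lambda^{-10})$. The $j$th derivative is $O(n^{1-j})$ for $j\ge2$. Therefore
$$P(y,l)=P(k,l)(1+O(\Lambda^{-5})),\qquad \nabla_y^jP(y,l)=O(\Lambda^{-10j})P(k,l)\quad(j\le L).$$
In the same way $P(N_s=y)\le C\omega(s)$. By a binomial tail bound, the terms with $l>\Lambda^2$ contribute $O(e^{-\Lambda})\omega(s)$ to $\Psi$.

For each remaining $l$, summation by parts turns its contribution into
$$\sum_y\chi_y^2u_y\,\nabla_y^L\big[P(y,l)(\gamma_{y\pm l}-g(t))\big].$$
Expand by the discrete Leibniz rule. All shifted indices stay in $W_L$. By Cauchy–Schwarz and (B3), a term with $j\ge1$ differences on $P$ is at most
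$$C\Lambda^{-10j}a_La_{L-j}P(k,l)\le C\Lambda^{-7}a^2P(k,l).$$
For $j=L$ we used that $\gamma$ is bounded away from zero on $W_0$.

For the term $j=0$, use $|\chi_{y\pm l}-\chi_y|\le Cl\Lambda^{-5}$. This term equals
$$P(k,l)\{\rho(l)+O((1+l)\Lambda^{-3}a^2)\}.$$
Now $P(k,\cdot)/\omega(s)$ is a binomial law with at least $cn$ trials and mean $|\lambda|(1+O(\Lambda^{-10}))$. Its total variation distance from the Poisson law with mean $|\lambda|$ is $O(\Lambda^{-9})$. Also $\omega(t)/\omega(s)=1+O(\Lambda^{-9})$. Summing over $l$ proves (B6). The exponentially small terms are absorbed because $a\ge n^{-M}$.

By (B6) and Hoeffding's inequality for $\omega(t)$, the pairs considered in this step with $t\notin I$ are negligible.

*Step 4: the limiting kernel is positive definite.* Let $\hat v(\xi)=\sum v_ye^{\mathrm iy\xi}$. Since $|\hat v|$ is even,
$$f(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat v(\xi)|^2e^{-|\lambda|(1-\cos\xi)+\mathrm i\lambda\sin\xi}\,d\xi.\tag{B7}$$
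The Fourier transform in $\lambda$ of the exponential factor, at frequency $z$, is
$$\frac{2(1-\cos\xi)}{(1-\cos\xi)^2+(z-\sin\xi)^2}\ge\frac{1-\cos\xi}{6}\cdot\frac2{1+z^2}.$$
The last factor is the transform of $e^{-|\lambda|}$. By Parseval's identity and the choice of $\chi$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}|\hat v|^2(1-\cos\xi)\,d\xi=\frac12\sum_y(\nabla v_y)^2\ge\frac{a^2}2 .$$
Thus $f(\lambda)-\frac{a^2}{12}e^{-|\lambda|}$ is positive definite.

Summation by parts also gives $|\hat v(\xi)|\le C\Lambda^5(|\xi|+\Lambda^{-5})^L$. Splitting (B7) at $|\xi|=\Lambda^{-1/4}$ shows that $|f(\lambda)|\le C\Lambda^{10-L/2}$ for $|\lambda|>\Lambda$. We may therefore extend the main term of (B6) to all of $I^2$ at negligible cost.

*Step 5: conclusion.* Let $\widetilde Q$ be the image of $1_I\sqrt\omega\,dQ$ under $s\mapsto ns$, and let $S=\sum_{j\in\mathbb Z}\widetilde Q([j,j+1))^2$. Comparing unit cells gives
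$$\iint e^{-|x-x'|}d\widetilde Q\,d\widetilde Q\ge e^{-1}S,\qquad \iint1\{|x-x'|\le\Lambda\}\,d\widetilde Q\,d\widetilde Q\le C\Lambda S .$$
Up to a negligible term, Steps 1 to 4 now give
$$-\langle H\rangle\ge\Big(\frac1{12e}-\frac C\Lambda\Big)a^2S\ge cn^{-2M}S .$$

For $s\le t$ in $I$, the probability (B4) at $y=k$ is at most
$$\sqrt{\omega(s)\omega(t)}\,(s/t)^{k/2}\le\sqrt{\omega(s)\omega(t)}\,e^{-n(t-s)/3}.$$
Together with (B5), this gives $d^2\le CS$ up to a negligible term. The lemma follows. ∎

## Appendix C: Proofs

We begin with the maximum principle.

**LEMMA C.1** *Let $\phi$ be of Laplace type with threshold $p$. Let $f(v)=\sum_jb_je^{vt_j}$ be a finite sum with $t_j\in[0,1-p]$. If $f\le0$ on $\mathbb R$ and $f(0)=0$, then $\sum_jb_jg(t_j)\ge0$.*

**Proof.** On $(0,1-p)$ we have $-g''(t)=\int e^{(1-t)v}\nu(dv)$. Fix $s$ in this interval and integrate twice. By Tonelli's theorem, for all $t\in[0,1-p]$,
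$$g(t)=g(s)+g'(s)(t-s)-\int\frac{e^{-v(t-s)}-1+v(t-s)}{v^2}\,e^{(1-s)v}\,\nu(dv),$$
where the integrand is defined by continuity at $v=0$. Since $f(0)=f'(0)=0$, affine terms cancel in the sum. Hence
$$\sum_jb_jg(t_j)=-\int v^{-2}f(-v)e^v\,\nu(dv)\ge0.\qquad∎$$

**Proof of Theorem 3.1.** Let $A=\{x_0<\dots<x_m\}$. For a probability vector $\pi$ on $A$ and a vector of sample counts $y$, put $Y_i=\sum_{j\ge i}y_j$ and $\pi^y=\prod\pi_i^{y_i}$, with $0^0=1$. Then
$$\theta(\pi)=x_0+\sum_{i\ge1}(x_i-x_{i-1})\,g\Big(\sum_{j\ge i}\pi_j\Big),\qquad T(y)=x_0+\sum_{i\ge1}(x_i-x_{i-1})\,g(Y_i/n).\tag{C1}$$

Let $h_y$ be the average of $\delta-T$ over the samples with counts $y$. The risk of $\delta$ is the risk of $T+h_y$ plus the expected conditional variance of $\delta$ given $y$. If all $h_y$ vanish, this variance must vanish too, and $\delta=T$ on $A^n$.

Suppose instead that $\mathcal Y=\{y:h_y\ne0\}$ is nonempty. With multinomial coefficients $C_y>0$, (A1) gives
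$$\sum_{y\in\mathcal Y}C_yh_y\{h_y+2T(y)-2\theta(\pi)\}\pi^y\le0\quad\text{for all }\pi.\tag{C2}$$

*Step 1: removing the flat part of $g$.* Put $k=n(1-p)$, which need not be an integer. Start with $j=0$. If some $y\in\mathcal Y$ has $Y_{j+1}>k$, divide (C2) by the lowest power of $\pi_j$ that occurs, and let $\pi_j\to0$. This retains exactly the terms with largest $Y_{j+1}$. Replace $\mathcal Y$ by the retained set, increase $j$ by one, and repeat.

When the process stops, $y_0,\dots,y_{j-1}$ and $Y_j$ are constant on the nonempty set $\mathcal Y$, and $Y_{j+1}\le k\le Y_j$ there. Multiply the inequality by $\pi_j^{k-Y_j}$, which replaces $y_j$ by $k-Y_{j+1}\ge0$. Discard the atoms below $x_j$ and relabel.

Since $g=1$ on $[1-p,1]$, formulas (C1) and (C2) remain valid, on the closed simplex by continuity. The set $\mathcal Y$ is now a finite subset of
$$\Sigma=\Big\{y\in[0,\infty)^{m+1}:\sum y_i=k\Big\}.$$
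Define $T$ on all of $\Sigma$ by (C1). At the vertex with $y_i=k$ it equals $x_i$.

*Step 2: the function $\Phi(\pi)=\sum_{\mathcal Y}C_yh_y\pi^y$ is positive somewhere.* Take $\pi_i=\varepsilon^{s^{m-i}}$ for $i<m$, where $s$ is a large constant, and let $\varepsilon\to0$. The monomial of the lexicographically smallest $y\in\mathcal Y$ dominates all the others, and $\theta(\pi)\to x_m$. So (C2) gives $h_y(h_y+2T(y)-2x_m)\le0$ for this $y$. As $T(y)\le x_m$, it follows that $h_y>0$. Hence $\Phi(\pi)>0$ for small $\varepsilon$.

*Step 3: a comparison function.* Let $c=\frac12\min_{\mathcal Y}|h_y|>0$. Since $h_y^2\ge2ch_y$, (C2) implies
$$\sum_{\mathcal Y}C_yh_y\{T(y)+c-\theta(\pi)\}\pi^y\le0.\tag{C3}$$
Let $V(\pi)=\sum_i\lambda^i\pi_i^k$. We claim that, for large $\lambda$,
$$\sum_i\lambda^i\{x_i+c-\theta(\pi)\}\pi_i^k>0\quad\text{for all }\pi.\tag{C4}$$

Choose $0<\varepsilon<1/(m+1)$ with $(x_m-x_0)g(m\varepsilon)\le c/2$. Given $\pi$, let $j$ be the largest index with $\pi_j\ge\varepsilon$. Then $\theta(\pi)\le x_j+c/2$. The terms with $i\ge j$ in (C4) sum to at least $\lambda^j\varepsilon^kc/2$. The other terms sum to at least $-m\lambda^{j-1}(x_m-x_0)$. This proves the claim.

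*Step 4: the contradiction.* The continuous function $\Phi/V$ has a maximum $\beta>0$ on the simplex, at some point $\pi_*$. Write
$$P(\pi)=\Phi(\pi)-\beta V(\pi)=\sum_y b_y\pi^y,$$
a finite sum with exponents in $\Sigma$. By homogeneity, $P\le0$ on the nonnegative orthant, and $P(\pi_*)=0$.

For each $i\ge1$, multiply coordinates $i,\dots,m$ of $\pi_*$ by $e^{v/n}$. This shows that $\sum b_y\pi_*^ye^{vY_i/n}\le0$ for all $v$, with equality at $v=0$. Since $Y_i/n\le1-p$, Lemma C.1 gives $\sum b_y\pi_*^yg(Y_i/n)\ge0$. By (C1) and $P(\pi_*)=0$,
$$\sum_yb_y\{T(y)+c-\theta(\pi_*)\}\pi_*^y\ge0 .$$
By (C3) and (C4), the same sum is strictly negative. ∎

**Proof of Theorem 3.2.** The risk bound makes $\delta$ locally square integrable on $I^n$. Let $x\in I^n$ be a Lebesgue point of $\delta$, and let $A$ be the set of its coordinates. Let $W$ have i.i.d. coordinates with a smooth density supported in $[-1,1]$. For small $\varepsilon$, define $\delta_\varepsilon(z)=E\delta(z+\varepsilon W)$ on $A^n$.

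For $F$ supported on $A$, the law $F_\varepsilon$ of $X_1+\varepsilon W_1$ has a density in $C_c^\infty(I)$. Adding the noise changes each of $T$ and $\theta$ by at most $\varepsilon$. By Jensen's inequality and the hypothesis,
$$R(\delta_\varepsilon,F)^{1/2}\le R(\delta,F_\varepsilon)^{1/2}+\varepsilon\le R(T,F)^{1/2}+3\varepsilon .$$
Taking $F$ uniform on $A$ shows that $\delta_\varepsilon$ stays bounded. Every limit point as $\varepsilon\to0$ satisfies the hypothesis of Theorem 3.1, and so equals $T$ on $A^n$. Hence $\delta(x)=\lim\delta_\varepsilon(x)=T(x)$. ∎

**Proof of Theorem 3.3.** Suppose that $h=\delta-T$ is not identically zero. Then (C2) holds, with $\mathcal Y$ nonempty, on some finite set $A$. Apply Step 2 of the proof of Theorem 3.1 with the order of the atoms reversed. That step does not use the Laplace condition, and it produces a finitely supported $F$ with $E_Fh<0$. We show that this is impossible.

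Suppose first that $\phi\notin L^2$. For any $z,\varepsilon>0$ there is a nondecreasing step function $\psi\ge0$, vanishing on $(0,1-\varepsilon]$, with $\int\psi\phi=z$ and $\int\psi^2\le\varepsilon$. To obtain it, rescale a step minorant of $\phi1_{(1-\varepsilon,1)}$ with large $L^2$ norm.

The distribution with quantile function $F^{-1}+\psi$ is finitely supported and has SRM $\theta+z$. Under the quantile coupling, its sample equals the sample from $F$ outside an event of probability at most $n\varepsilon$. For fixed $z$, this event contributes $O(\varepsilon)$ to the risk of $T$. Letting $\varepsilon\to0$ in the risk inequality gives
$$E_F[h^2+2h(T-\theta-z)]\le0 .$$
This fails for large $z$.

Now let $g(t)=1-(1-t)^\kappa$, and let $F$ be supported in $[-a,a]$. For $z>a$, mix $F$ with an atom at $z$ of mass $\varepsilon$. If exactly $l$ observations equal $z$, then $T-\theta$ differs from $z(\gamma_l-g(\varepsilon))$ by at most $2a$.

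Let $\bar h_l(z)$ be the conditional mean of $h$ given $l$. It does not depend on $\varepsilon$. Since $h^2-4a|h|\ge-4a^2$, (A1) gives
$$\sum_l\binom nl\varepsilon^l(1-\varepsilon)^{n-l}\,\bar h_l(z)\,(\gamma_l-g(\varepsilon))\le2a^2/z .$$
Here $\bar h_0=E_Fh<0$. Also $\bar h_n=0$, because $T$ has zero risk at a point mass.

Divide by $\max_l|\bar h_l(z)|$ and let $z\to\infty$ along a subsequence. We obtain a nonzero vector $w$, with $w_0\le0$ and $w_n=0$, such that the polynomials
$$P_0(r)=\sum_l\binom nlw_lr^l,\qquad P_1(r)=\sum_l\binom nlw_l(1-l/n)^\kappa r^l$$
satisfy $P_1(r)\ge(1+r)^{-\kappa}P_0(r)$ for all $r>0$. Letting $r\to\infty$ shows that the leading coefficient of $P_0$ is positive. Moreover,
$$P_0(r)=\frac{n^\kappa}{\Gamma(\kappa)}\int_0^\infty P_1(re^v)\,e^{-nv}v^{\kappa-1}\,dv .$$
If $P_0$ had a largest positive zero $r_0$, then $P_1>0$ beyond $r_0$, and the identity would give $P_0(r_0)>0$. So $P_0>0$ on $(0,\infty)$. Its lowest nonzero coefficient is therefore positive, and has index $l\ge1$. Letting $r\to0$ now gives $(1-l/n)^\kappa\ge1$, which is false. ∎

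**Proof of Theorem 4.1.** Let $h=H+\eta G$. By Lemmas B.2 and B.3, for large rough $n$,
$$\langle h\rangle\le(8n^{-2M-2}-n^{-2M-1})\,d^2+\Big(\frac1n-\frac18\Big)\eta\sigma^2\le-\frac{\eta\sigma^2}{10},\qquad \|h\|\le n^3\sigma .$$
By (A1),
$$R(M^*_\phi,F)-R(T,F)\le-\tfrac15\eta^2n^{-7}\sigma^2+\eta^2n^{-8}\sigma^2\le-\eta^2n^{-8}\sigma^2 .$$
Lemma B.1 gives $R(T,F)=\sigma^2+b^2\le n^9\sigma^2$, and (3) follows.

The correction is a combination of spacings, so the weights still sum to one. It changes each $c_i$ with $i\le n\alpha'$ by $o(1/n)$, and multiplies the others by $1-o(1)$. So they remain nonnegative. ∎

**Proof of Theorem 4.2.** (i) Put $m=j+1$, $M=m+1$ and $\alpha_1=\alpha/2$. Near $\alpha$,
$$g(t)=\widetilde P(t)-\frac\kappa m(\alpha-t)_+^m+o(|t-\alpha|^m),$$
where $\widetilde P$ is a polynomial of degree at most $m$.

The sequence $\nabla^{L_0}(n\alpha-y)_+^m$ vanishes outside $n\alpha-L_0\le y\le n\alpha$. It is not identically zero, since $(n\alpha-y)_+^m$ is not a polynomial on the integers. Its maximum modulus is a continuous periodic function of $n\alpha$, and hence is bounded away from zero. Thus $|\nabla^{L_0}\gamma_k|\ge cn^{-m}$ for some $k$ in this range. Every large $n$ is rough, and Theorem 4.1 applies.

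(ii) Suppose that for every $\alpha_1$ and $M$ only finitely many $n$ are rough. We show that $g$ is $C^\infty$ on $(0,\alpha)$, contrary to the hypothesis.

Multiply $g$ by a smooth function compactly supported in $(\alpha_1,\alpha)$, and extend the product $\psi$ with period one. Since $\psi'$ has bounded variation, its Fourier coefficients satisfy $\hat\psi(j)=O(j^{-2})$.

By the Leibniz rule, the differences of order $2L_0$ of $\psi(y/n)$ are $O(n^{-M})$, because each term has at least $L_0$ differences on one of the two factors. Taking the discrete Fourier transform gives
$$\sum_{l\in\mathbb Z}\hat\psi(j+ln)=O\big((n/j)^{2L_0}n^{-M}\big),\qquad1\le j\le n/2 .$$
Choose $n=\lceil j^{1+\varepsilon}\rceil$ with $\varepsilon=1/(2L_0)$. If $\hat\psi(j)=O(|j|^{-s})$ for some $s\ge2$, the terms with $l\ne0$ sum to $O(n^{-s})$. Hence
$$\hat\psi(j)=O\big(j^{1-M}+j^{-s(1+\varepsilon)}\big).$$
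Finitely many iterations give $\hat\psi(j)=O(j^{1-M})$. As $M$ is arbitrary, $\psi$ is smooth. As the cutoff and $\alpha_1$ are arbitrary, $g$ is smooth on $(0,\alpha)$. ∎

**Proof of Corollary 4.3.** If the thresholds agree, the mixture is of Laplace type and Theorem 3.1 applies.

Otherwise let $u_0$ be the largest threshold. The mixture is Lipschitz on $(u_0,1)$. The components with smaller thresholds are analytic and positive near $u_0$, so Assumption (A) holds with $\alpha=1-u_0$. The remaining components vanish to the left of $u_0$. To the right, their sum extends to a nonzero analytic function near $u_0$, which vanishes there to at most finite order. So $\phi$ has a singularity of finite order at $u_0$, and Theorem 4.2(i) applies. ∎
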